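# Limits of inference on latent inequality with ordinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan and Zhao use ordinal data to construct inner confidence sets for the quantiles at which one latent distribution is higher than another, and for the interquantile ranges over which it is narrower. We determine how far these sets can be improved under independent iid sampling. Our risk is the expected measure of identified comparisons that a set misses. First, for a fixed number $J$ of categories and distinct interior ordinal CDF values, we derive the local asymptotic minimax bound over all procedures. We attain it with finite-sample coverage and find the largest factor by which the existing sets can exceed it. Second, with $n$ observations per group, $J\to\infty$, and $J=o(\sqrt n)$, we show that the minimax risk is asymptotic to a constant times $J/\sqrt n$. We characterize the constant exactly, at confidence levels of at least 90% for quantiles and at least 95% for interquantile ranges. For quantiles, one-sided Kolmogorov–Smirnov limits come within 1% of it. For interquantile ranges, the constant also solves a one-sided problem: in the worst case, not knowing where the ordinal CDFs cross costs nothing to first order.

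## 1. Introduction

We ask how much of a latent comparison can be established from ordinal samples of a given size. For example, two groups rate their health on a five-point scale, and we want to list the quantiles at which the first group's latent health is higher, with 95% confidence that the whole list is correct. The question is how long such a list can be.

Kaplan and Zhao (2023), hereafter KZ, study two such lists. For between-group inequality, the list contains quantile indices at which the first latent distribution is higher. For within-group inequality, it contains pairs of indices whose interquantile range is narrower in the first distribution. KZ show that the ordinal distributions identify part of each list, and they propose inner confidence sets for those parts. They note that their within-group set may be conservative, and they leave its refinement open (their Section 3.4).

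With a fixed number of categories and distinct interior CDF values, we find the exact first-order bound for both problems and a method that attains it. We also find the greatest possible inefficiency of the KZ sets. With five categories and 90% confidence, they can need up to about 2.8 times (between-group) or 3.5 times (within-group) the efficient sample size, and never more.

With many categories and equal sample sizes, we find the worst-case risk, including its constant. If $J\to\infty$ and $J=o(\sqrt n)$, then the best 95% between-group set misses about $2.71J/\sqrt n$ in the worst case. The within-group problem appears to need two-sided confidence limits, because the ordinal CDFs may cross in either direction at any category. We prove an inequality for the Brownian bridge showing that, at levels of 95% and above, the second side does not affect the minimax constant.

Our lower bounds require only that the reported latent comparisons be true. This is weaker than requiring them to be identified, much as covering a parameter is weaker than covering its identified set in Imbens and Manski (2004). We construct latent distributions under which the weaker requirement gives no first-order gain.

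To our knowledge, these are the first lower bounds for either problem. Chernozhukov et al. (2020) give bands for quantile effects with discrete outcomes. Their optimality statement concerns joint coverage of all the distribution and quantile functions, and they note that the band for a single comparison can be conservative (their Remark 3). Frey (2008), Freyberger and Rai (2018), and Montiel Olea and Plagborg-Møller (2019) optimize within classes of confidence bands. Our choice of limits follows their idea of optimizing widths subject to coverage, and Frey also uses convexity of Brunn–Minkowski type. Recent lower bounds for simultaneous inference (arXiv:2612.47154; arXiv:2612.50959) concern the widths of intervals for means or CDF values, whereas an inner set need not come from such intervals. Calibrating only at the boundary of the target set is an idea from work on excursion sets (Sommerfeld et al., 2018; Telschow et al., 2023).

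Section 2 gives the setting and the latent construction. Section 3 treats a fixed number of categories, and Section 4 treats many. Section 5 has numerical illustrations. Proofs are in Appendix A. We abbreviate confidence set (CS), cumulative distribution function (CDF), and Dvoretzky–Kiefer–Wolfowitz (DKW).

## 2. Latent and ordinal relationships

We define the problem in Section 2.1 and construct least favorable latent distributions in Section 2.2.

### 2.1. Setting and assumptions

**Assumption 2.1.** The samples $X_1,\ldots,X_{n_X}$ and $Y_1,\ldots,Y_{n_Y}$ are independent, each is iid with values in $\{1,\ldots,J\}$, and $n_X,n_Y\ge2$. In limits, $n\equiv n_X\to\infty$ and $n_X/n_Y\to\delta\in(0,\infty)$.

Let $F=(F_X,F_Y)$ be the ordinal CDFs, with quantile functions $Q_X$ and $Q_Y$. All quantile indices lie in $(0,1)$, and $(l,r]$ is empty if $l\ge r$. Following KZ, for $j=1,\ldots,J-1$ let

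$$\mathcal T_{Xj}\equiv(F_X(j),F_Y(j)],\qquad \mathcal T_{Yj}\equiv(F_Y(j),F_X(j)],\tag{2.1}$$

$$\mathcal T_X\equiv\bigcup_j\mathcal T_{Xj},\qquad \mathcal T_Y\equiv\bigcup_j\mathcal T_{Yj},\qquad \mathcal T\equiv\bigcup_{j<k}\mathcal T_{Xj}\times\mathcal T_{Yk}.\tag{2.2}$$

Equivalently, $\mathcal T_X=\{Q_X>Q_Y\}$, $\mathcal T_Y=\{Q_Y>Q_X\}$, and $\mathcal T$ consists of the pairs $\tau_1<\tau_2$ in $\mathcal T_X\times\mathcal T_Y$.

A *latent structure* consists of continuous latent variables $X^*$ and $Y^*$ and common thresholds $\gamma_1<\cdots<\gamma_{J-1}$, with $X\le j$ if and only if $X^*\le\gamma_j$, and likewise for $Y$. Let $D^*\equiv Q_X^*-Q_Y^*$ be the difference of the latent quantile functions. The true latent comparisons are

$$\mathcal T_X^*\equiv\{\tau:D^*(\tau)>0\},\qquad \mathcal T^*\equiv\{(\tau_1,\tau_2):\tau_1<\tau_2,\ D^*(\tau_2)<D^*(\tau_1)\}.$$

The second set contains the pairs whose interquantile range is smaller for $X^*$. KZ's Theorems 2.1 and 2.2 give $\mathcal T\subseteq\mathcal T^*$ and $\mathcal T_X\subseteq\mathcal T_X^*$.

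We write $(\mathcal S,\mathcal S^*)$ for $(\mathcal T_X,\mathcal T_X^*)$ in the between-group problem and for $(\mathcal T,\mathcal T^*)$ in the within-group problem. A CS $\hat{\mathcal S}$ is any measurable, possibly randomized, set computed from the data. It is *valid* if $\mathrm P(\hat{\mathcal S}\subseteq\mathcal S^*)\ge1-\alpha$ under every latent structure. With $|\cdot|$ denoting length or area, its risk is

$$R_n(\hat{\mathcal S},F)\equiv\mathrm E_F|\mathcal S\setminus\hat{\mathcal S}|.$$

This is the type II error rate, integrated over the identified comparisons.

Like KZ's methods, ours are *built from limits*. We replace each left end in (2.1) by an upper confidence limit and each right end by a lower confidence limit, and then apply (2.2). If the limits cover, then $\hat{\mathcal S}\subseteq\mathcal S$. Our methods therefore also remain valid under the threshold differences that KZ allow.

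Throughout, $\Phi$ and $\phi$ are the standard normal CDF and density, $z\equiv\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ is the sup norm. Also, $B$ is a standard Brownian bridge, $\sigma(t)\equiv\sqrt{t(1-t)}$, and

$$G(x)\equiv x\Phi(x)+\phi(x)=\mathrm E(x-N)_+\quad\text{for }N\sim\mathrm N(0,1).$$

### 2.2. Least favorable latent distributions

Call $F$ *regular* if its $2(J-1)$ values are distinct and lie in $(0,1)$. Then $Q_X$ and $Q_Y$ never jump together, so the maximal intervals (components) of $\mathcal T_X$ and $\mathcal T_Y$ are separated by intervals on which $Q_X=Q_Y$.

For regular $F$ with $\mathcal T\neq\emptyset$, no latent structure has $\mathcal T^*=\mathcal T$. To see this, take $(\tau_1,\tau_2)\in\mathcal T$ and an intermediate $\tau$ with $Q_X(\tau)=Q_Y(\tau)$. At least one of $(\tau_1,\tau)$ and $(\tau,\tau_2)$ is in $\mathcal T^*$, but neither is in $\mathcal T$. A CS might hope to profit from such extra pairs. Proposition 2.1 shows that a single latent structure penalizes overshooting at every endpoint at once.

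**Proposition 2.1.** *Let $F$ be regular, and let $\rho>0$ be less than half the smallest gap among $0$, $1$, and the values of $F$. Then $F$ is generated by a latent structure with bounded latent variables such that:*

1. *$|D^*|<1/2$ on $\mathcal T_X\cup\mathcal T_Y$;*
2. *$D^*<-1/2$ at points outside $\mathcal T_X$ at distance less than $\rho$ from it;*
3. *$D^*>1/2$ at points outside $\mathcal T_Y$ at distance less than $\rho$ from it.*

## 3. Confidence sets with a fixed number of categories

We start with two categories. We then give the general bound, a method that attains it, and a comparison with KZ.

### 3.1. Special case: two categories

Let $J=2$ and $0<F_X(1)<F_Y(1)<1$, so $\mathcal T_X$ is one interval. Its estimated endpoints have standard errors $\sigma_1/\sqrt n$ and $\sigma_2/\sqrt n$. Suppose we move them inward by $x_1$ and $x_2$ standard errors. Then coverage tends to $\Phi(x_1)\Phi(x_2)$, and $\sqrt n$ times the risk tends to $\sigma_1G(x_1)+\sigma_2G(x_2)$.

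KZ take $x_1=x_2$. Minimizing risk subject to coverage instead equates $\sigma_i\Phi(x_i)^2/\phi(x_i)$ across the endpoints, which gives $x_1=x_2$ only if $\sigma_1=\sigma_2$.

With more categories there are two further savings. CDF values inside a component of $\mathcal T_X$ or $\mathcal T_Y$ do not need precise limits. Also, each endpoint needs a precise limit on only one side.

### 3.2. Lower bound

Let $F$ be regular with $\mathcal S\ne\emptyset$. In the between-group problem, list the endpoints of the components of $\mathcal T_X$, each with weight one. In the within-group problem, give an endpoint $e$ of $\mathcal T_X$ the weight $|\mathcal T_Y\cap(e,1)|$, give an endpoint $e$ of $\mathcal T_Y$ the weight $|\mathcal T_X\cap(0,e)|$, and list those with positive weight.

Write the listed endpoints as $e_i=F_{g_i}(j_i)$, $i=1,\ldots,d$, with groups $g_i\in\{X,Y\}$ and weights $w_i$. Let $s_i=-1$ for a left endpoint and $s_i=1$ for a right endpoint. Let $B_X$ and $B_Y/\sqrt\delta$ be independent standard bridges, and let $Z_i\equiv s_iB_{g_i}(e_i)$ have standard deviation $\sigma_i$. For inward offsets $c\in\mathbb R^d$, define

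$$\ell(c)\equiv\sum_iw_i\sigma_iG(c_i/\sigma_i),\qquad p(c)\equiv\mathrm P(Z_i\le c_i\text{ for all }i),$$

$$V(F)\equiv\inf\{\mathrm E\,\ell(C):\mathrm E\,p(C)\ge1-\alpha\},\tag{3.1}$$

where $C$ ranges over random vectors taking finitely many values.

A sequence of CSs is *locally valid* at $F$ if, for each $K$, its infimal coverage over latent structures with ordinal CDFs $\|F'-F\|\le K/\sqrt n$ has limit inferior at least $1-\alpha$. Its *local risk* is

$$\bar R(\hat{\mathcal S},F)\equiv\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{\|F'-F\|\le K/\sqrt n}\sqrt n\,R_n(\hat{\mathcal S},F').$$

**Theorem 3.1.** *Let Assumption 2.1 hold, fix $J$ and $\alpha\in(0,1)$, and let $F$ be regular with $\mathcal S\neq\emptyset$. In either problem, every sequence of CSs that is locally valid at $F$ has $\bar R(\hat{\mathcal S},F)\ge V(F)$.*

### 3.3. Attaining the bound

Method 3.1 uses a small pilot sample to decide which limits matter. It calibrates them over a preliminary confidence region, as in Berger and Boos (1994).

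**Method 3.1.** Let $n_0=\lfloor\sqrt{\min(n_X,n_Y)}\rfloor$ and $r(k)=\sqrt{\log(8n/\alpha)/(2k)}$.

1. Start with the limits $\hat F_g(j)\pm r(n_g)$, where $\hat F_g$ is the empirical CDF of group $g$.
2. Compute empirical CDFs $\tilde F$ from the first $n_0$ observations of each sample and $\check F$ from the rest. If $\tilde F$ is regular and its set $\mathcal S$ is nonempty, find its endpoint labels $(g_i,j_i,s_i)$ and its function $\tilde\ell$, using $n_X/n_Y$ for $\delta$.
3. Holding the pilot fixed, consider finitely valued $C\in[-n^{1/4},n^{1/4}]^d$, independent of $\check F$, such that
$$\mathrm P_{F'}\bigl(\sqrt n\,s_i[\check F_{g_i}(j_i)-F'_{g_i}(j_i)]\le C_i\text{ for all }i\bigr)\ge1-\alpha+\alpha/n$$
whenever $\|F'-\tilde F\|\le r(n_0)$. Choose one that minimizes $\mathrm E\,\tilde\ell(C)$ to within $1/n$.
4. At each endpoint, replace the upper limit (if $s_i=-1$) or lower limit (if $s_i=1$) by $\check F_{g_i}(j_i)-s_iC_i/\sqrt n$. If Step 2 or 3 cannot be carried out, keep the initial limits. Build the CS from the limits.

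**Theorem 3.2.** *Under Assumption 2.1, Method 3.1 satisfies $\mathrm P_F(\hat{\mathcal S}\subseteq\mathcal S)\ge1-\alpha$ for all sample sizes, all $J$, and all $F$. Under the conditions of Theorem 3.1, its local risk equals $V(F)$.*

### 3.4. Comparison with existing confidence sets

Let $\hat{\mathcal S}_{\rm KZ}$ be KZ's between-group CS or all-categories within-group CS (their Methods 3.1 and 3.3), with the iid covariance estimator. These use limits $k_g$ standard errors from $\hat F_g(j)$. The critical value $k_g$ is the asymptotic $\sqrt{1-\alpha}$ quantile of the largest of group $g$'s $J-1$ $t$-statistics, taken in absolute value for the within-group CS.

**Theorem 3.3.** *Let Assumption 2.1 hold, fix $J$ and $\alpha\in(0,1)$, and let $\beta=(1-\alpha)^{1/(2J-2)}$. Set $\bar k=\Phi^{-1}(\beta)$ in the between-group problem ($J\ge2$) and $\bar k=\Phi^{-1}((1+\beta)/2)$ in the within-group problem ($J\ge3$). Over regular $F$ with $\mathcal S\ne\emptyset$,*

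$$\sup_F\frac{\bar R(\hat{\mathcal S}_{\rm KZ},F)}{V(F)}=\frac{G(\bar k)}{G(z)}.$$

## 4. Confidence sets with many categories

We now let $n_X=n_Y=n$ and allow every pair of ordinal distributions, regular or not. The minimax risk is

$$R^*_{n,J}\equiv\inf_{\hat{\mathcal S}\text{ valid}}\ \sup_FR_n(\hat{\mathcal S},F).$$

For $v>0$, let $c(t,v)$ solve $\mathrm E(c-B(t))_+=v$, and set $c(t,\infty)=\infty$. An endpoint at $t$ with this offset loses expected length about $v/\sqrt n$. If that endpoint has weight $a(t)$, then the offset $c(t,u/a(t))$ makes its contribution to the risk about $u/\sqrt n$, wherever it lies. Define

$$\pi(u)\equiv\mathrm P\bigl(B(t)\le c(t,u/a(t))\text{ for all }t\in[0,1]\bigr),\qquad \pi(\kappa)^2=1-\alpha.\tag{4.1}$$

We write $\kappa_{\rm b}$ for the solution when $a(t)=1$ and $\kappa_{\rm w}$ when $a(t)=1-t$. Lemma A.3 shows they are well defined at the levels we consider. Finally, define $\xi>0$ by $e^{-2\xi^2}=1-\sqrt{1-\alpha}$.

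### 4.1. Between-group inequality

**Theorem 4.1.** *Let Assumption 2.1 hold with $n_X=n_Y$, and fix $0<\alpha\le0.1$. If $J\to\infty$ and $J=o(\sqrt n)$, then in the between-group problem*

$$R^*_{n,J}=(2\kappa_{\rm b}+o(1))\frac J{\sqrt n},\qquad 2\xi\le2\kappa_{\rm b}\le G(2\xi).$$

The optimal offsets $c(t,\kappa_{\rm b})$ are almost constant in $t$. This suggests one-sided Kolmogorov–Smirnov limits, which need no simulation.

**Method 4.1.** Report $\hat{\mathcal T}_X=\bigcup_j\bigl(\hat F_X(j)+\xi/\sqrt n,\ \hat F_Y(j)-\xi/\sqrt n\bigr]$.

**Proposition 4.1.** *Under Assumption 2.1 with $n_X=n_Y$ and $0<\alpha\le0.1$, Method 4.1 is valid and has risk at most $2.02\,\xi(J-1)/\sqrt n$, for every $n$, $J$, and $F$.*

Thus, in the setting of Theorem 4.1, no valid CS has asymptotic worst-case risk more than 1% below that of Method 4.1.

### 4.2. Within-group inequality

Here the weights depend on $F$. With $\theta\equiv|\mathcal T_X|$, an endpoint of $\mathcal T_X$ at $t$ has weight at most $a_\theta(t)$, and an endpoint of $\mathcal T_Y$ has weight at most $b_\theta(t)$, where

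$$a_\theta(t)\equiv1-\max(\theta,t),\qquad b_\theta(t)\equiv\min(\theta,t).$$

Protecting against both kinds of endpoint gives each sample the two-sided limiting coverage

$$\pi_\theta(u)\equiv\mathrm P\bigl(-c(t,u/b_\theta(t))\le B(t)\le c(t,u/a_\theta(t))\text{ for all }t\bigr).$$

At $\theta=0$ the lower boundary disappears, and $\pi_0$ is (4.1) with $a(t)=1-t$. Raising $\theta$ introduces a lower boundary but relaxes the upper one. The next result shows that the second effect is at least as large.

**Proposition 4.2.** *For every $u\ge0.8$ and $\theta\in[0,1]$, $\pi_\theta(u)\ge\pi_0(u)$.*

**Method 4.2.** Fix $u>\kappa_{\rm w}$ and $\eta\in(0,1)$. Let $\hat\theta$ be the length of $\mathcal T_X$ computed from $\hat F$. For each group and category, put $t=\hat F_g(j)$.

1. Place the upper limits for $X$ and the lower limits for $Y$ at distance $c(t,u/\max\{a_{\hat\theta}(t),\eta\})/\sqrt n$ from $t$.
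2. Place the other limits in the same way, with $b_{\hat\theta}$ instead of $a_{\hat\theta}$.
3. Build the CS from these limits.

**Theorem 4.2.** *Let Assumption 2.1 hold with $n_X=n_Y$, and fix $0<\alpha\le0.05$. If $J\to\infty$ and $J=o(\sqrt n)$, then in the within-group problem*

$$R^*_{n,J}=(2\kappa_{\rm w}+o(1))\frac J{\sqrt n},\qquad 1.6<2\kappa_{\rm w}\le\tfrac{3\sqrt3}{8}G(2\xi).$$

*For each $u>\kappa_{\rm w}$ and sufficiently small $\eta$, Method 4.2 is valid for all large $n$ and has worst-case risk at most $(2u+o(1))J/\sqrt n$.*

The lower bound uses a family in which the sign of every $F_X(j)-F_Y(j)$ is fixed. The constant would therefore be unchanged if we were told all the crossings in advance.

### 4.3. Consequences

Let $\bar\sigma\equiv\max_ta(t)\sigma(t)$. It equals $1/2$ for $a(t)=1$ (between-group) and $3\sqrt3/16$ for $a(t)=1-t$ (within-group).

**Corollary 4.1.** *Let Assumption 2.1 hold with $n_X=n_Y$. Consider either problem, with $\alpha$ as in the corresponding theorem.*

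1. *For any sequence $J\to\infty$, $R^*_{n,J}\to0$ if and only if $J=o(\sqrt n)$.*
2. *As $J\to\infty$, the supremum of $\bar R(\hat{\mathcal S}_{\rm KZ},F)$ over regular $F$ is $(2\bar\sigma+o(1))J\sqrt{2\log J}$.*

In part 2, $n\to\infty$ first. It shows that the worst-case risk of the KZ sets carries an avoidable factor of order $\sqrt{\log J}$.

## 5. Numerical illustrations

Risk is proportional to $n^{-1/2}$ to first order, so the square of the ratio in Theorem 3.3 is a ratio of sample sizes. Table 1 reports it. The rows $J=5$ and $J=25$ match KZ's general health and mental health scales.

**Table 1.** Largest sample size multiple needed by the KZ sets to match the bound.

| $J$ | Between, 90% | Within, 90% | Between, 95% | Within, 95% |
|---|---|---|---|---|
| 3 | 2.2 | 2.8 | 1.8 | 2.2 |
| 5 | 2.8 | 3.5 | 2.2 | 2.7 |
| 25 | 4.6 | 5.3 | 3.4 | 3.9 |

These numbers are ceilings on what any refinement can gain in local risk. Our proof approaches them with distributions concentrated in one category, and the gain in a given application may be much smaller.

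With many categories, the between-group constant $2\kappa_{\rm b}$ lies in $[2.437,2.440]$ at 90% confidence and in $[2.711,2.713]$ at 95%. The within-group constant $2\kappa_{\rm w}$ lies in $(1.60,1.77)$ at 95%.

## 6. Conclusion

We find exact first-order limits for inner confidence sets for latent inequality. With fixed categories, the limit depends only on the endpoints of the identified intervals. With many categories, it is set by a one-sided Brownian bridge probability, for interquantile ranges as well as quantiles.

Some questions remain. The local bound excludes tied CDF values, and the many-category constants assume equal sample sizes. Method 3.1 shows that the local bound is attainable, but we have not studied its small-sample risk.

## References

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

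Chernozhukov, V., I. Fernández-Val, B. Melly, and K. Wüthrich (2020). Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association* 115, 123–137.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 281–301.

Frey, J. (2008). Optimal distribution-free confidence bands for a distribution function. *Journal of Statistical Planning and Inference* 138, 3086–3098.

Freyberger, J. and Y. Rai (2018). Uniform confidence bands: characterization and optimality. *Journal of Econometrics* 204, 119–130.

Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. *Econometrica* 72, 1845–1857.

Kaplan, D. M. and W. Zhao (2023). Comparing latent inequality with ordinal data. *Econometrics Journal* 26, 189–214. Numbering follows arXiv:2501.05338.

Karatzas, I. and S. E. Shreve (1991). *Brownian Motion and Stochastic Calculus* (2nd ed.). Springer.

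Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Montiel Olea, J. L. and M. Plagborg-Møller (2019). Simultaneous confidence bands: theory, implementation, and an application to SVARs. *Journal of Applied Econometrics* 34, 1–17.

Sommerfeld, M., S. Sain, and A. Schwartzman (2018). Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. *Journal of the American Statistical Association* 113, 1327–1340.

Telschow, F. J. E., J. Ren, and A. Schwartzman (2023). SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

arXiv:2612.47154. Optimal widths of simultaneous confidence intervals for high-dimensional means.

arXiv:2612.50959. Asymptotic anytime-valid simultaneous confidence regions for distribution functions.

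## Appendix A. Proofs of results

### A.1. Latent construction

**Proof of Proposition 2.1:** For each component $(l,r]$ of $\mathcal T_X$, assign the points $l-\rho$ and $r$ to $Y$, and the points $l$ and $r+\rho$ to $X$. For each component of $\mathcal T_Y$, do the same with the groups exchanged. Let $f_g(\tau)$ count the points assigned to $g$ that lie strictly below $\tau$.

The enlarged components $(l-\rho,r+\rho]$ are disjoint. Hence $f_X$ and $f_Y$ are equal and constant on each component. On the two margins of a component, $f_X-f_Y$ equals $-1$ for $\mathcal T_X$ and $1$ for $\mathcal T_Y$.

We claim that $Q_g(\tau)>Q_{g'}(\tau')$ implies $f_g(\tau)\ge f_{g'}(\tau')$. This is immediate if $g=g'$, so by symmetry take $g=X$ and $g'=Y$.

- If $\tau\le\tau'$, then $Q_X>Q_Y$ throughout $[\tau,\tau']$. This interval lies in one component, so $f_X(\tau)=f_Y(\tau')$.
- If $\tau>\tau'$, then some $t\in[\tau',\tau]$ lies in $\mathcal T_X\cup\mathcal T_Y$. Otherwise $Q_X$ and $Q_Y$, which never jump together, would be equal and constant there. Hence $f_X(\tau)\ge f_X(t)=f_Y(t)\ge f_Y(\tau')$.

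With $\epsilon=1/(2J)$, define

$$Q_g^*(\tau)=f_g(\tau)+\epsilon[Q_g(\tau)+\tau],\qquad \gamma_j=\max\{f_g(\tau):g\in\{X,Y\},\ Q_g(\tau)\le j\}+\epsilon(j+1).$$

Each $Q_g^*$ is bounded, left-continuous, and strictly increasing, so it is the quantile function of a continuous distribution. By the claim, $Q_g(\tau)=j$ implies $\gamma_{j-1}<Q_g^*(\tau)<\gamma_j$, with $\gamma_0=-\infty$. The structure therefore generates $F$. Finally, $|D^*-(f_X-f_Y)|\le\epsilon(J-1)<1/2$. ∎

### A.2. A fixed number of categories

Definition (3.1) applies to any positive weights and any $Z\sim\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite. We denote its value by $V$. The next lemma adapts the classical flat-prior argument for local minimax bounds.

**Lemma A.1.** *Let $(\mathrm P_{n,h})$ be locally asymptotically normal with information $\Sigma^{-1}$. Let $L_n\in[-K,K]^d$ be possibly randomized statistics with $\liminf_n\mathrm P_{n,h}(L_n\le h)\ge1-\alpha$ for every $h\in[-K,K]^d$. Then*

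$$\liminf_n\sup_{\|h\|\le K}\mathrm E_{n,h}\sum_iw_i(h_i-L_{ni})_+\ge V-\epsilon_K,$$

*where $\epsilon_K$ depends only on $(K,\Sigma,w,\alpha)$ and tends to zero as $K\to\infty$.*

**Proof:** By mixing offsets, $V$ is convex as a function of $\alpha\in(0,1)$. It is also finite and nonincreasing, so it has a subgradient $-\lambda\le0$. Hence the loss $\Lambda(c,x)\equiv\sum_iw_i(c_i-x_i)_++\lambda\mathbf 1\{x\not\le c\}$ satisfies

$$\mathrm E\Lambda(c,Z)=\ell(c)+\lambda(1-p(c))\ge V+\lambda\alpha\quad\text{for all }c.$$

Let $R$ be the limit inferior in the statement, and pass to a subsequence attaining it. By Prohorov's theorem and Le Cam's third lemma, $L_n$ converges in distribution under every $h$ along a further subsequence. By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), the limits are the laws of $L(h+Z,U)$ for one measurable $L$ and an independent uniform $U$. By the portmanteau theorem, $L$ has coverage at least $1-\alpha$ and expected loss at most $R$ for each $h$ in the cube.

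Put $C(y,U)=y-L(y,U)$. Then $R+\lambda\alpha\ge\mathrm E\Lambda(C(h+Z,U),Z)$ for each such $h$. Average over the cube, substitute $y=h+Z$, and keep only $\|y\|\le K-\sqrt K$ and $\|Z\|\le\sqrt K$. For $K>1$ this gives

$$R+\lambda\alpha\ge(1-K^{-1/2})^d\inf_c\mathrm E[\Lambda(c,Z);\|Z\|\le\sqrt K].$$

By Jensen's inequality, $\sum_iw_i(c_i)_+\le\ell(c)$, so $\Lambda(c,Z)\le\ell(c)+\lambda+\sum_iw_i|Z_i|$. The truncation therefore removes at most $o(1)[1+\mathrm E\Lambda(c,Z)]$, uniformly in $c$. The right side is thus at least $V+\lambda\alpha-o(1)$. ∎

We apply the lemma twice, to the same type of likelihood. For sample $g$, fix $0=t_0<\cdots<t_{m+1}=1$ and displacements $v_1,\ldots,v_m$, with $v_0=v_{m+1}=0$. Suppose $m+1$ disjoint blocks of categories have probabilities $\nu_k\to t_k-t_{k-1}$. Multiply every probability in block $k$ by $1+(v_k-v_{k-1})/(\nu_k\sqrt n)$, and leave all others unchanged. A Taylor expansion and the multinomial central limit theorem give local asymptotic normality, with information form

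$$\Bigl(\lim\frac{n_g}n\Bigr)\sum_{k=1}^{m+1}\frac{(v_k-v_{k-1})^2}{t_k-t_{k-1}}.\tag{A.1}$$

This is the quadratic form of the inverse covariance matrix of $(B_g(t_1),\ldots,B_g(t_m))$.

**Proof of Theorem 3.1:** Fix $K$. For $\|h\|\le K$, define $F_h$ by moving $e_i$ to $e_i+s_ih_i/\sqrt n$. Move each group's other CDF values by linear interpolation, keeping $0$ and $1$ fixed. Then $\|F_h-F\|\le K/\sqrt n$. By (A.1), the information for $h$ is the inverse covariance matrix of $Z$.

Let $W_i$ contain the points within $K/\sqrt n$ of $e_i$. In the between-group problem, set $A_i=W_i$. In the within-group problem, let $I_i$ be the set whose length defines $w_i$, with all points within $K/\sqrt n$ of a value of $F$ removed. Set $A_i=W_i\times I_i$ for an endpoint of $\mathcal T_X$, and $A_i=I_i\times W_i$ for an endpoint of $\mathcal T_Y$.

For large $n$, the $A_i$ are disjoint, and $|A_i|=2K(w_i+o(1))/\sqrt n$. Under $F_h$, the set $\mathcal S$ occupies the fraction $(K+h_i)/(2K)$ of $A_i$. Proposition 2.1, applied to $F_h$, gives a latent structure with $\mathcal S^*\cap A_i=\mathcal S\cap A_i$ for all $i$. Define $L_{ni}=2K|\hat{\mathcal S}\cap A_i|/|A_i|-K$. Then

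$$\hat{\mathcal S}\subseteq\mathcal S^*\implies L_n\le h,\qquad\text{and always}\quad|\mathcal S\setminus\hat{\mathcal S}|\ge\sum_i\frac{|A_i|}{2K}(h_i-L_{ni})_+.\tag{A.2}$$

Apply Lemma A.1 and let $K\to\infty$. ∎

The next two proofs use an expansion of the loss. Suppose the true $F'$ and all the limits are sufficiently close to a regular $F$. Intervals that overlap inside a component then still overlap, so the CS misses indices only next to endpoints. Let $\Delta_i$ be the positive part of the inward displacement of the limit from endpoint $i$ of $F'$. Then

$$0\le\sum_iw_i(F')\Delta_i-|\mathcal S\setminus\hat{\mathcal S}|\le\Bigl(\sum_i\Delta_i\Bigr)^2,\tag{A.3}$$

because the sum double counts only pairs whose coordinates are both missed.

**Proof of Theorem 3.2:** The DKW inequality (Massart, 1990) bounds the probability of a sup-norm error above $x$, from $k$ observations, by $2e^{-2kx^2}$. Hence, outside an event of probability $\alpha/n$, the initial limits cover and the pilot is within $r(n_0)$ of the truth. Given such a pilot, the limits in Step 4 fail with probability at most $\alpha-\alpha/n$. This proves coverage.

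For the risk, take any true sequence $F_n\to F$. The exceptional event contributes at most $\alpha/\sqrt n$ to $\sqrt nR_n$. Outside it, the pilot and all limits are uniformly within $o(1)$ of $F$. For large $n$, the endpoint labels are then correct and (A.3) applies.

Fix $\epsilon>0$. By slightly raising nearly optimal offsets, choose a finitely valued $C^\circ$ with $\mathrm Ep(C^\circ)>1-\alpha$ and $\mathrm E\ell(C^\circ)<V(F)+\epsilon$. The central limit theorem holds along every sequence $F'\to F$, so $C^\circ$ is eventually feasible in Step 3. The chosen $C$ thus has $\mathrm E\tilde\ell(C)\le V(F)+\epsilon+o(1)$.

Now $\sqrt n\Delta_i=(C_i-Z_{ni})_+$, where $Z_{ni}=\sqrt ns_i[\check F_{g_i}(j_i)-F_{n,g_i}(j_i)]$. With the labels fixed at those of $F$, $Z_{ni}$ is independent of the pilot and of $C$. It converges in distribution to $Z_i$ with bounded second moments, and hence in Wasserstein-1 distance. Therefore $\mathrm E(c-Z_{ni})_+=\tilde\sigma_iG(c/\tilde\sigma_i)+o(1)$ uniformly in $c$. The ratios of true to pilot weights tend to one, so $\sqrt nR_n\le V(F)+\epsilon+o(1)$. Theorem 3.1 gives the reverse inequality. ∎

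**Proof of Theorem 3.3:** Along any $F_n\to F$, KZ's estimated critical values are bounded and converge to their values $k_g$ at $F$. Expansion (A.3) applies outside an event of exponentially small probability. The central limit theorem and bounded second moments give

$$\bar R(\hat{\mathcal S}_{\rm KZ},F)=\sum_iw_i\sigma_iG(k_{g_i}).\tag{A.4}$$

Bridge correlations are nonnegative. By Slepian's inequality (one-sided) and Šidák's inequality (two-sided), joint coverage is at least the product of the marginal coverages. Thus $k_g\le\bar k$.

Any feasible $C$ in (3.1) has $\mathrm E\Phi(C_i/\sigma_i)\ge1-\alpha$. The function $G\circ\Phi^{-1}$ is increasing and convex, since its derivative is $(\Phi/\phi)\circ\Phi^{-1}$. Jensen's inequality gives $V(F)\ge G(z)\sum_iw_i\sigma_i$, which proves the upper bound on the ratio.

For sharpness, take $F_X(j)=\epsilon^{2(J-j)}$ and $F_Y(j)=\epsilon^{2(J-j)-1}$, and let $\epsilon\to0$. In the within-group problem, exchange the two values at $j=J-1$. All correlations within a sample vanish, so $k_g\to\bar k$.

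One endpoint dominates $\sum_iw_i\sigma_i$. In the between-group problem it is $F_Y(J-1)$, which contributes order $\epsilon^{1/2}$ while the rest contribute $O(\epsilon)$. In the within-group problem it is $F_Y(J-2)$, which contributes order $\epsilon^{5/2}$ while the rest contribute $O(\epsilon^3)$.

Give that endpoint the offset $\sigma_i\Phi^{-1}(1-\alpha+\eta)$ and the others $\sigma_i\Phi^{-1}(1-\eta/d)$. These are feasible by the union bound. Letting $\epsilon\to0$ and then $\eta\to0$ gives $V(F)/\sum_iw_i\sigma_i\to G(z)$. ∎

### A.3. Gaussian inequalities

Ehrhard's (1983) inequality for convex sets implies that $c\mapsto\Phi^{-1}(p(c))$ is concave. We first use it to evaluate (3.1).

**Lemma A.2.** *Let $\alpha\le0.1$. If $p(c^*)=1-\alpha$, $\nabla\ell(c^*)=\lambda\nabla p(c^*)$, and $\ell(c^*)\le0.89\lambda$, then $V=\ell(c^*)$.*

**Proof:** Put $x(c)=[\ell(c)-\ell(c^*)]/[\lambda\phi(z)]$, so $x(c)\ge x_0\equiv-0.89/\phi(z)$. Concavity of $\Phi^{-1}\circ p$ and convexity of $\ell$ give $p(c)\le\Phi(z+x(c))$.

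The function $f(x)=\Phi(z)+\phi(z)x-\Phi(z+x)$ increases up to $-2z$, decreases to $f(0)=0$, and then increases. Since $z>1.28$, we have $z+x_0<-3.7$, so $f(x_0)\ge0.01-\Phi(-3.7)>0$. Thus $f\ge0$ on $[x_0,\infty)$. It follows that $p(c)\le1-\alpha+[\ell(c)-\ell(c^*)]/\lambda$ for every $c$. Taking expectations shows that every feasible $C$ has $\mathrm E\ell(C)\ge\ell(c^*)$. ∎

We need a few elementary facts. The ratio $x/G(x)$ increases on $x>0$, and $0<G(x)-x\le\phi(x)/(1+x^2)$ there. The function $c(t,v)$ is continuous on $[0,1]\times(0,\infty)$, is at most $v$, and is concave in $v$ with slope at least one. The bound on $G(x)-x$ and $\sigma(t)\le1/2$ give

$$c(t,v)\ge0.999v\quad\text{for }v\ge1.4.\tag{A.5}$$

For $A,A'>0$, the Bachelier–Lévy formula and the usual time change show that $B$ exceeds the line $A(1-t)+A't$ somewhere in $[0,t_0]$ with probability

$$\Phi\Bigl(-\frac{A(1-t_0)+A't_0}{\sigma(t_0)}\Bigr)+e^{-2AA'}\Phi\Bigl(\frac{A't_0-A(1-t_0)}{\sigma(t_0)}\Bigr).\tag{A.6}$$

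At $t_0=1$, this probability is $e^{-2AA'}$.

**Lemma A.3.** *Let $a(t)=1$ with $\alpha\le0.1$, or $a(t)=1-t$ with $\alpha\le0.05$.*

1. *For $x>0$, $\pi(\bar\sigma G(x))\ge1-e^{-x^2/2}$.*
2. *For $u\ge0.8$, $1-\pi_0(u)\ge0.776e^{-16u^2/3}$.*
3. *The function $\pi$ is continuous and strictly increasing on $u>\bar\sigma G(0)$. Equation (4.1) has a unique solution, with $\kappa\le\bar\sigma G(2\xi)$, $\kappa_{\rm b}\ge\xi>1.2$, and $\kappa_{\rm w}>0.8$.*

**Proof:** For part 1, let $u=\bar\sigma G(x)$ and write the boundary as $\sigma(t)x(t)$. Then $G(x(t))=u/[a(t)\sigma(t)]\ge G(x)$. Since $x/G(x)$ increases, the boundary is at least $\bar\sigma x/a(t)$. For $a(t)=1$, this is the constant $x/2$. For $a(t)=1-t$, it is at least its tangent line $\bar\sigma x(8+16t)/9$. Both lines have crossing probability $e^{-x^2/2}$.

For part 2, on $[0,0.4]$ the boundary is at most $u/(1-t)\le u(1+5t/3)$. Apply (A.6) with $A=u$, $A'=8u/3$, and $t_0=0.4$. Its second term is at least $e^{-16u^2/3}\Phi(0.76)$, and $\Phi(0.76)>0.776$.

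For part 3, let $\pi^{(m)}$ be (4.1) with $t$ restricted to $t_k=k/(m+1)$, $k=1,\ldots,m$. Path continuity gives $\pi^{(m)}\to\pi$ pointwise. By Ehrhard's inequality and concavity of $c(t,\cdot)$, the function

$$q_m(u)\equiv\Phi^{-1}\bigl(\pi^{(m)}(u)^2\bigr)$$

is concave and increasing. Its limit is finite for $u>\bar\sigma G(0)$ and unbounded, by part 1. The limit is therefore continuous and strictly increasing there.

The upper bound on $\kappa$ is part 1 with $x=2\xi$. For $a(t)=1$, the bound $\pi(u)\le1-e^{-2u^2}$ gives $\kappa_{\rm b}\ge\xi$. For $a(t)=1-t$, part 2 gives $1-\pi_0(0.8)>0.0255>1-\sqrt{0.95}$. ∎

**Proof of Proposition 4.2:** The map $B(t)\mapsto-B(1-t)$ exchanges $\theta$ and $1-\theta$, so let $0<\theta\le1/2$.

First, suppose $\theta\ge0.44$. By (A.5), the upper boundary is at least $0.999u/0.56$ and the lower boundary is at most $-1.998u$. Hence

$$e^{16u^2/3}[1-\pi_\theta(u)]\le e^{-1.03u^2}+e^{-2.65u^2}<0.71.$$

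Part 2 of Lemma A.3 gives the result.

Second, suppose $\theta<0.44$. Let $r=u/\theta>1.8$, $H_0=u/(1-0.5\theta)$, and $H_1=u/(1-0.9\theta)$. By (A.5), the lower boundary is crossed with probability at most $e^{-1.996r^2}$. We show that relaxing the upper boundary adds more probability than this.

The upper boundary for $\theta$ is at least $H_1$ everywhere. Indeed, with $x=H_1/\sigma(t)\ge1.6$,

$$\mathrm E(H_1-B(t))_+-H_1\le\frac{\sigma(t)^2}{H_1}\frac{x\phi(x)}{1+x^2}\le0.07t,$$

whereas $u/a_\theta(t)-H_1\ge u[\max(\theta,t)-0.9\theta]\ge0.08t$.

Let $M$ be the maximum of $B$ and $T$ its location. On the event

$$\mathcal E\equiv\{H_0<M\le H_1,\ T\le\theta/2\},$$

the bridge stays below the upper boundary for $\theta$. It crosses the boundary for $\theta=0$, because $M>H_0\ge u/(1-T)$. Therefore

$$\pi_\theta(u)\ge\pi_0(u)+\mathrm P(\mathcal E)-e^{-1.996r^2}.\tag{A.7}$$

The pair $(M,T)$ has density $(y,t)\mapsto4y^2\sigma(t)^{-3}\phi(y/\sigma(t))$; see Karatzas and Shreve (1991, Proposition 2.8.15), conditioning on a zero endpoint. A change of variables shows that $\mathrm P(M>y)=e^{-2y^2}$ and that $M(2T-1)/\sigma(T)$ is standard normal and independent of $M$. Since $H_1(1-\theta)\le u$,

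$$\mathrm P(\mathcal E)\ge\Phi\Bigl(-\frac u{\sigma(\theta/2)}\Bigr)\,e^{-2H_0^2}\,\bigl[1-e^{-2(H_1^2-H_0^2)}\bigr].$$

From $\theta<0.44$, we get $u/\sigma(\theta/2)\le1.07r$ and $2H_0^2\le0.64r^2$. The power series for $(1-x)^{-2}$, with $u\ge0.8$ and $r>1.8$, gives

$$2(H_1^2-H_0^2)\ge2u^2(0.8\theta+1.68\theta^2)=\frac{1.6u^3}r+\frac{3.36u^4}{r^2}\ge\frac{2.8}{r^2}.$$

Altogether,

$$e^{1.996r^2}\,\mathrm P(\mathcal E)\ge e^{1.356r^2}\,\Phi(-1.07r)\,\bigl(1-e^{-2.8/r^2}\bigr).$$

At $r=1.8$, the right side exceeds $80\times0.026\times0.57>1$. Using $\phi(x)/\Phi(-x)\le x+1/x$, its logarithmic derivative is at least $2.712r-1.145r-3/r$, which is positive for $r\ge1.8$. Thus $\mathrm P(\mathcal E)>e^{-1.996r^2}$, and (A.7) completes the proof. ∎

### A.4. Many categories

**Proof of Theorems 4.1 and 4.2:** The bounds on the constants are in Lemma A.3. We treat both problems together, with the corresponding $a$ and $\kappa$.

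*Step 1: least favorable weights.* Use the grid $t_k$ and the function $q_m$ from the proof of Lemma A.3. Let $q_m(\kappa_m)=z$. Since $\pi$ is strictly increasing, $\kappa_m\to\kappa$.

Let $Z\in\mathbb R^{2m}$ contain two independent bridges evaluated on the grid. Put $c_k(u)=c(t_k,u/a(t_k))$, and let $c^*$ have entries $c_k(\kappa_m)$ in both halves. Define

$$\lambda=\frac2{\phi(z)q_m'(\kappa_m)},\qquad \mu_k=\lambda\,\partial_kp(c^*)\,c_k'(\kappa_m)>0,\qquad w_k=w_{m+k}=\mu_ka(t_k).$$

By the chain rule and the symmetry of the halves, $\sum_{k\le m}\mu_k=1$. Since $c_k'=1/[a(t_k)\Phi(c_k/\sigma(t_k))]$, we have $\nabla\ell(c^*)=\lambda\nabla p(c^*)$. Also $\ell(c^*)=2\kappa_m$.

Let $u_0=\bar\sigma G(1.57)<1.6\bar\sigma$. Lemma A.3 gives $u_0<2\kappa/3$. It also gives $\pi^{(m)}(u_0)^2\ge\pi(u_0)^2>1/2$, so $q_m(u_0)>0$. For large $m$, concavity yields

$$\frac{\ell(c^*)}\lambda=\kappa_m\phi(z)q_m'(\kappa_m)\le\frac{\kappa_m\,z\phi(z)}{\kappa_m-u_0}\le3z\phi(z)\le3\phi(1)<0.89.$$

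By Lemma A.2, $V=2\kappa_m$ for these weights.

*Step 2: ordinal distributions with these weights.* Fix such an $m$ and fix $K$. Choose integers $N_k$ with $\sum_kN_k=J-1-m$ and $N_k/J\to\mu_k$. Let $\zeta=(J\sqrt n)^{-1/2}$, so $\zeta\sqrt n\to\infty$ and $\zeta J\to0$. For each $k=1,\ldots,m$, take $N_k$ short intervals followed by one long interval:

$$\bigl(t_k+(2\nu-1)\zeta,\ t_k+2\nu\zeta\bigr],\quad\nu=1,\ldots,N_k,\qquad\bigl(t_k+(2N_k+1)\zeta,\ t_{k+1}-\zeta\bigr],$$

where $t_{m+1}=1$. Number these $J-1$ intervals from left to right. If the $j$th is $(l,r]$, set $(F_X(j),F_Y(j))$ equal to $(l,r)$ if it is short and $(r,l)$ if it is long. Then $F$ is regular, the short intervals form $\mathcal T_X$, and the long intervals form $\mathcal T_Y$.

For $\|h\|\le K$, move all values of $F_X$ within $3J\zeta$ of $t_k$ by $-h_k/\sqrt n$. Move all such values of $F_Y$ by $h_{m+k}/\sqrt n$. For large $n$, the ordering is unchanged. In each sample, only $m+1$ category probabilities change, and they converge to the grid spacings. By (A.1), the information for $h$ is the inverse covariance matrix of $Z$.

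*Step 3: lower bound.* Let $W_k$ and $W_{m+k}$ be the unions of the $K/\sqrt n$-neighborhoods of the unperturbed left and right endpoints, respectively, of the short intervals near $t_k$. In the between-group problem, take $A_i=W_i$. In the within-group problem, take $A_i=W_i\times I_k$ for $i\in\{k,m+k\}$. Here $I_k$ is the union of the long intervals to the right of $t_k$, each trimmed by $K/\sqrt n$ at both ends, so $|I_k|\to1-t_k$.

In both problems, the $A_i$ are disjoint and $\sqrt n|A_i|/(2KJ)\to w_i$. Proposition 2.1 applies to every perturbed pair with $\rho=\zeta/3$, which eventually exceeds $2K/\sqrt n$. Hence (A.2) holds as before. Lemma A.1 gives

$$\liminf_n\sqrt n\,R^*_{n,J}/J\ge2\kappa_m-\epsilon_K.$$

Let $K\to\infty$ and then $m\to\infty$.

*Step 4: coverage of Method 4.2.* Represent $\hat F_g(j)=\hat U_g(F_g(j))$ using independent uniform empirical CDFs, and put $B_{ng}(t)=\sqrt n[\hat U_g(t)-t]$. The limits for $Y$ cover if $B_{nY}$ stays between the estimated boundaries. The same holds for $X$ with $-B_{nX}$. Uniformly in $F$,

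$$\mathrm E|\hat\theta-\theta|\le\sum_{g,j}\mathrm E|\hat F_g(j)-F_g(j)|\le J/\sqrt n\to0.$$

Take any sequence of true distributions, and pass to a subsequence on which $|\mathcal T_X|$ converges to some $\theta$. The floor $\eta$ makes the boundaries uniformly continuous in $(\theta,t)$. The estimated boundaries thus converge uniformly in probability to those for $\theta$.

Fix $u'\in(\kappa_{\rm w},u)$. The boundaries for $u$ lie at least $u-u'$ outside those for $u'$. By Donsker's theorem, independence, and (A.5), for small $\eta$ the limit inferior of the coverage is at least

$$\bigl[\pi_\theta(u')-\mathrm P(\|B\|>0.999u'/\eta)\bigr]^2.$$

Proposition 4.2 gives $\pi_\theta(u')\ge\pi_0(u')>\sqrt{1-\alpha}$. For sufficiently small $\eta$, not depending on $\theta$, the display exceeds $1-\alpha$ by a fixed amount. The sequence was arbitrary, so Method 4.2 is valid for all large $n$.

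*Step 5: risk.* A pair in $\mathcal T_{Xj}\times\mathcal T_{Yk}$ is missed only if one of its coordinates is missed by the corresponding estimated interval. Because $\mathcal T_X$ and $\mathcal T_Y$ are disjoint, an index in $\mathcal T_{Xj}$ has partners of total length at most $a_\theta(F_Y(j))\le a_\theta(F_X(j))$. An index in $\mathcal T_{Yj}$ has partners of total length at most $b_\theta(F_Y(j))\le b_\theta(F_X(j))$.

For each $j$, at most one of $\mathcal T_{Xj}$ and $\mathcal T_{Yj}$ is nonempty. Hence $\sqrt n$ times the loss is bounded by a sum of at most $2(J-1)$ terms of the form

$$a_\theta(t)\Bigl(c\bigl(\hat t,u/\max\{a_{\hat\theta}(\hat t),\eta\}\bigr)\pm B_{ng}(t)\Bigr)_+,\qquad \hat t=\hat U_g(t),$$

or of the same form with $b$ in place of $a$. The offsets are bounded, and $B_{ng}(t)$ has variance at most $1/4$. Along any subsequence on which $(\theta,t)$ converges, the expectation therefore tends to $a_\theta(t)u/\max\{a_\theta(t),\eta\}\le u$. The worst-case risk is thus at most $(2u+o(1))J/\sqrt n$.

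For the between-group problem, use only upper limits for $X$ and lower limits for $Y$, at distances $c(\hat F_g(j),u)/\sqrt n$ with $u>\kappa_{\rm b}$. Steps 4 and 5 apply with weight one, no lower boundary, and $\pi$ in place of $\pi_\theta$. In both problems, let $u\downarrow\kappa$. ∎

**Proof of Proposition 4.1:** The one-sided DKW inequality (Massart, 1990) bounds each sample's noncoverage by $e^{-2\xi^2}$, provided this is at most $1/2$, as it is here. Independence gives coverage at least $1-\alpha$.

The missed length is at most a sum of $2(J-1)$ terms $(\xi-W)_+/\sqrt n$, where $W=\pm\sqrt n[\hat F_g(j)-F_g(j)]$ has mean zero. By Hoeffding's inequality and $\xi>1.2$,

$$\mathrm E(\xi-W)_+=\xi+\mathrm E(W-\xi)_+\le\xi+\int_\xi^\infty e^{-2x^2}\,dx\le\xi+\frac{e^{-2\xi^2}}{4\xi}\le1.01\xi.\qquad∎$$

**Proof of Corollary 4.1:** In part 1, sufficiency follows from the theorems. For necessity, the lower-bound construction uses bounded latent variables, so we can append empty categories to it. Thus $R^*_{n,J}\ge(2\kappa+o(1))J'/\sqrt n$ for any $J'\le J$ with $J'\to\infty$ and $J'=o(\sqrt n)$.

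Suppose $J\ge\epsilon\sqrt n$ and $R^*_{n,J}\to0$ along a subsequence. Take $J'=\lceil(nR^*_{n,J})^{1/2}+n^{1/4}\rceil$. Then $R^*_{n,J}>\kappa(R^*_{n,J})^{1/2}$ for large $n$, a contradiction.

In part 2, the upper bound follows from (A.4), because $d\le2(J-1)$, $w_i\sigma_i\le\bar\sigma$, and $G(\bar k)\sim\sqrt{2\log J}$.

For the lower bound, place the first $J_0=\lceil J/\log J\rceil$ pairs of CDF values at distinct powers of $\epsilon$, as in the proof of Theorem 3.3. Let $t^*$ maximize $a(t)\sigma(t)$. Use the next $J-2-J_0$ pairs for separated components of $\mathcal T_X$ within $\epsilon$ of $t^*$. Use the last pair for $\mathcal T_Y=(t^*+2\epsilon,1-\epsilon]$.

As $\epsilon\to0$, each endpoint of those middle components has $w_i\sigma_i\to\bar\sigma$. The first $J_0$ statistics in each sample become independent, so $\liminf k_g\ge\Phi^{-1}((1-\alpha)^{1/(2J_0)})\sim\sqrt{2\log J}$. Apply (A.4). ∎
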